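\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\D}{\mathbf{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\newcommand{\fw}{\mathsf{fw}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\em #1}}
\newcommand{\head}[1]{\par\smallskip\noindent{\bf #1}}

\title{Tight Space Bounds for Constant-Time Access to\\ Sum-Product Query Results on the Real RAM}
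\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the space needed for constant-time access to the result of a sum-product query with real weights and without repeated input functions. The model is the real RAM with exact outputs and unrestricted preprocessing.

Each query has a frontier width $w$. For every $\eps>0$, there are arbitrarily large databases of size $N$ on which constant-time lookup of result values needs space $N^{w-\eps}$. The same holds for enumeration, in any order, with constant delay and constant extra space. The bound is unconditional, and the hard databases have algebraically independent weights. Space $\calO(N^w)$ suffices for lookups for all queries. For acyclic queries it also suffices for enumeration, so the covers of Kara and Olteanu have the optimal exponent among all representations in this model.

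In particular, constant-time access to the entries of a product of sparse real matrices needs space $N^{2-\eps}$. This is the weighted counterpart of the set disjointness conjecture for constant query time.
\end{abstract}

\section{Introduction}

This paper asks how succinctly the aggregates in a query result can be stored if each of them is to be retrieved in constant time. Our starting point is the notion of cover due to Kara and Olteanu~\cite{KO}. A cover of the result of a functional aggregate query~\cite{FAQ} stores partial aggregates and recovers each result value as a product of constantly many of them. It supports enumeration with constant delay and constant extra space, but it can be much larger than the database $\D$. For the star query
\begin{equation}\label{eq:star}
\varphi_q(a_1,\dots,a_q)=\sum_y\psi_1(a_1,y)\cdots\psi_q(a_q,y),
\end{equation}
which is matrix multiplication for $q=2$, its size can be $\Omega(|\D|^q)$. The lower bounds in~\cite{KO} concern covers only. Another representation might store arbitrary functions of the input and combine them using subtraction and division. Prefix sums and fast matrix multiplication show how much such cancellation can achieve.

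We show that on the real RAM it cannot lower the size exponent. For every sum-product query $\varphi$ over the reals, we prove a lower bound of $|\D|^{\fw(\varphi)-\eps}$, where $\fw(\varphi)$ is the frontier width of $\varphi$. It applies to constant-time lookup and to enumeration with constant delay and constant extra space. The bound has three notable properties.

First, its exponent is tight, no matter how large the constant in the access time is. It is matched for lookups for all queries. For enumeration it is matched for all acyclic queries, in both size and preprocessing time, by covers.

Second, it needs no complexity hypothesis and no assumption on the format of the representation. Preprocessing may be an arbitrary function of the database. The access procedure may subtract, divide, take roots, and round. It may even be told for free which cells to read, and each read may return $|\D|^{o(1)}$ numbers.

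Third, for lookups and queries with one bound attribute, it has a form that holds for every support and almost every choice of weights. Up to a factor $|\D|^\eps$, a representation needs one cell for each sum with polynomially many terms.

These results need exact outputs, and their hard databases have algebraically independent weights. If roots and rounding are excluded, large positive integer weights suffice. We prove nothing about Boolean queries or about the cell-probe model with short words.

\head{The contributions} are organized as follows:
\begin{itemize}
\item Section~\ref{sec:bounds} defines the frontier width and gives the lower and upper bounds.
\item Section~\ref{sec:linear} reduces the lower bounds to linear algebra. Differentiating a small representation yields a low-dimensional space of a special form, which we call layered, that contains approximations of all unit vectors.
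\item Section~\ref{sec:layered} shows that no such space exists. This is the main technical step. It bounds the orthogonal projection onto a layered space after a suitable restriction and rescaling of its coordinates.
\end{itemize}
Throughout, each input function occurs once in the query. Proofs not given in the main text are in the appendix.

\head{Related work.} We discuss representations of query results, lower bounds for data structures, and the origins of our tools.

Tight size bounds are known for specific formats, namely factorized representations over a given variable order~\cite{OZ} and covers over a given decomposition~\cite{KO}. Further lower bounds hold for circuits without subtraction~\cite{FKZ,BV}. For general algorithms, lower bounds on enumeration usually rest on complexity hypotheses~\cite{BDG,Mengel}. Tradeoffs between space and access time are given in~\cite{CP,DK,DHK}. For the star query they use space $|\D|^q$ at constant access time. For acyclic queries, the frontier width is essentially the quantified star size of Durand and Mengel~\cite{DM}. Our upper bounds are standard and follow~\cite{DM,FAQ,KO}.

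It is conjectured that deciding in constant time whether two sets of a given family intersect needs almost quadratic space~\cite{PR,GKLP}. Afshani and Nielsen~\cite{AN} prove bounds of this kind for reporting intersections on pointer machines. For general data structures with input size $N$, $M$ queries and $t$ probes, cell sampling~\cite{Siegel,Larsen} gives space bounds of the form $N(M/N)^{1/t}$, whose exponent tends to one as $t$ grows. Dvir, Golovnev, and Weinstein~\cite{DGW} discuss the same obstacle for linear data structures. We know of no published tight bound for the queries~\eqref{eq:star} that allows cancellation and an arbitrary constant number of probes.

The $\ell_1$-norms of the rows of a projection have been bounded for incidence matrices of graphs~\cite{SRS}. Concentrated kernel vectors are known to exist for random sparse matrices~\cite{GMM}. We need a statement of this type for arbitrary patterns and coefficients. To prove it, we adapt the link between small-set expansion and large eigenvalues~\cite{ABS}, the inclusion-exclusion behind the Efron--Stein decomposition~\cite{ES}, and the reweighting of rows to lower their leverage~\cite{CLM}. Our induction over sets of layers is modeled on the graded operator algebras of $N$-body spectral theory~\cite{ABG}.

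\section{Preliminaries}\label{sec:prelim}

\head{Queries.} Let $(\mathcal V,\calE)$ be a multi-hypergraph whose nodes are attributes, each occurring in some edge. Let $F\subseteq\mathcal V$ be a non-empty set of {\em free} attributes. The others are {\em bound}. A {\em sum-product query} has the form
\[
\varphi(a_F)=\sum_{a_{\mathcal V\setminus F}}\ \prod_{S\in\calE}\psi_S(a_S),
\]
with a distinct function symbol for each edge. It is {\em acyclic} if its edges can be arranged in a tree, called a join tree, in which the edges containing any given attribute are connected. For $W\subseteq\mathcal V$, we write $\rho^*(W)$ for the least total weight of a fractional cover of $W$ by edges of $\calE$.

\head{Databases.} A database $\D$ gives for each $\psi_S$ a finite set of tuples, its {\em support}, and a non-zero real {\em weight} for each of them. Its size $|\D|$ is the number of weights. The {\em result tuples} are the tuples $t$ over $F$ with $\varphi(t)\ne0$. We write $t_S$ for the restriction of $t$ to $S\cap F$. A database is {\em generic} if its weights are algebraically independent over $\mathbb Q$. For fixed supports, almost every choice of weights is generic. If the weights are generic or positive, the result tuples are the projections onto $F$ of the join of the supports.

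\head{Computational Model.} We use the real RAM with unit-cost arithmetic, roots, rounding, comparisons, and indirect addressing. Programs have rational constants, and data values are integers with $\calO(\log|\D|)$ bits. The query is fixed, and $\softO$ hides a logarithmic factor.

A {\em representation} consists of an arbitrary map from databases to read-only memory contents, together with an access procedure that sees only this memory. Its size is the number of cells. A {\em lookup} returns $\varphi(t)$ for a given $t$. An {\em enumeration} writes all result tuples and their values, in any order, to a write-only output. Its {\em extra space} is the number of writable cells. All values must be exact.

Our lower bounds hold in a more permissive model. A {\em store} is a finite family of reals that is divided into {\em pages}. Its size is the number of reals, and its page size is the size of its largest page.

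\begin{definition}[Schedules]\label{def:schedule}
Given a store and a set $\Omega$ of result tuples, a {\em $k$-schedule for $\Omega$} consists of an ordering $t_1,\dots,t_M$ of $\Omega$, register contents $\rho_0=0,\rho_1,\dots,\rho_M\in\R^k$, and sets of pages $A_1,\dots,A_M$ with $\sum_j|A_j|\le kM$. For each $j$, the value $\varphi(t_j)$ and the entries of $\rho_j$ must be algebraic over the field generated by the entries of $\rho_{j-1}$ and the numbers on the pages in $A_j$.
\end{definition}

\begin{observation}\label{obs:model}
Each instruction of the real RAM returns a number that is algebraic over its operands. View a representation as a store with page size one. If it has constant lookup time, then for some constant $k$ it has a $k$-schedule for every set of result tuples. If it supports enumeration with constant delay and constant extra space, then it has a $k$-schedule for the set of all result tuples. Constant average delay is enough.
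\end{observation}

\section{Size Bounds for Sum-Product Queries}\label{sec:bounds}

This section states our bounds. Call two bound attributes adjacent if they occur in a common edge. A {\em component} of $\varphi$ is a connected component $C$ of the bound attributes. Its {\em frontier} $W_C$ is the set of free attributes that occur in an edge together with an attribute of $C$.

\begin{definition}[Frontier Width]
The {\em frontier width} $\fw(\varphi)$ is the maximum of $1$ and the numbers $\rho^*(W_C)$ for the components $C$ of $\varphi$.
\end{definition}

\begin{example}
The star query $\varphi_q$ has frontier width $q$, and a product of two or more matrices has frontier width two. The query $\sum_y\psi_1(a,b,y)\psi_2(b,c,y)\psi_3(a,c,y)$ has frontier width $3/2$. The query $\sum_b\psi_0(a,c)\psi_1(a,b)\psi_2(b,c)$ has frontier width one, since a single edge covers its frontier.
\end{example}

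The upper bounds store one partial aggregate for each component and relevant tuple over its frontier.

\begin{proposition}\label{prop:upper}
Let $\varphi$ be a sum-product query.
\begin{enumerate}
\item[(i)] There is a representation of size $\calO(|\D|^{\fw(\varphi)})$ with constant lookup time.
\item[(ii)] If $\varphi$ is acyclic, a cover of its result gives a representation of size $\calO(|\D|^{\fw(\varphi)})$ that supports enumeration with constant delay and constant extra space. It can be computed in time $\softO(|\D|^{\fw(\varphi)})$.
\end{enumerate}
\end{proposition}

Our main result is the matching lower bound. We call a function $b$ {\em subpolynomial} if $1\le b(N)\le N^{o(1)}$.

\begin{theorem}\label{thm:main}
Let $\varphi$ be a sum-product query and $\eps>0$. There is a sequence of supports, of sizes tending to infinity, with the following property. For every constant $k$, every subpolynomial $b$, and all sufficiently large $n$, let $\D$ be any generic database with the $n$-th supports. Then every store with page size at most $b(|\D|)$ that has a $k$-schedule for the set of all result tuples has size at least $|\D|^{\fw(\varphi)-\eps}$.
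\end{theorem}

\begin{corollary}[Observation~\ref{obs:model}, Proposition~\ref{prop:upper}, Theorem~\ref{thm:main}]\label{cor:exact}
On the real RAM, the optimal size exponent for constant-time lookup is $\fw(\varphi)$ for every sum-product query $\varphi$. For enumeration with constant delay and constant extra space it is at least $\fw(\varphi)$, with equality if $\varphi$ is acyclic.
\end{corollary}

Preprocessing in time $T$ leaves $\calO(|\D|+T)$ numbers in memory. For acyclic queries with $\fw(\varphi)>1$, the exponent of the preprocessing time in Proposition~\ref{prop:upper}(ii) is therefore optimal as well.

The lower bound carries over to counting under bag semantics, provided that the procedure cannot take numbers apart. The multiplicities may be very large.

\begin{corollary}\label{cor:integer}
Consider a representation for $\varphi$ with constant lookup time, or with constant delay and constant extra space, whose access procedure uses neither roots nor rounding. For every $\eps>0$, it has size at least $|\D|^{\fw(\varphi)-\eps}$ on arbitrarily large databases $\D$ with positive integer weights.
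\end{corollary}

For queries with one bound attribute, we also get a bound for each individual database. A {\em witness} of a result tuple is a value of the bound attribute that contributes a non-zero term to its sum.

\begin{theorem}\label{thm:instance}
Let $\varphi$ have exactly one bound attribute, with frontier $W$, and let $\gamma,\eps>0$. Let $h(\D)$ be the number of distinct projections onto $W$ of result tuples with at least $|\D|^\gamma$ witnesses. Every representation with constant lookup time has size at least $h(\D)/|\D|^\eps$ on all sufficiently large generic databases.
\end{theorem}

Conversely, once these $h(\D)$ sums are stored next to the input, each result value is determined by $\calO(|\D|^\gamma)$ stored numbers.

\begin{example}
Genericity cannot be dropped from our argument. In $\varphi_2$, let $a_1,a_2,y\in[n]$. Set $\psi_1(a_1,y)=x_y$ for $y>a_1$ and $\psi_2(a_2,y)=1$ for $y\le a_2$. Then $\Omega(n^2)$ result tuples have $\Omega(n)$ witnesses, yet each value is a difference of two out of $n$ prefix sums. With generic weights on the same supports, a store with a $k$-schedule for these tuples needs $n^{2-\eps}$ numbers (Proposition~\ref{prop:rich} below).
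\end{example}

\section{From Representations to Layered Spaces}\label{sec:linear}

Theorems~\ref{thm:main} and~\ref{thm:instance} follow from one statement about sets of long sums.

\begin{definition}[Rich Sets]
A set $\Omega$ of result tuples is {\em $r$-rich} if there are a non-empty $\calE'\subseteq\calE$ and sets $Y_t$ with $|Y_t|\ge r$ such that
\[
\varphi(t)=c_t\sum_{y\in Y_t}\ \prod_{S\in\calE'}\psi_S(t_S,y)\qquad\text{for all }t\in\Omega.
\]
Here distinct triples $(S,t_S,y)$ index distinct weights, and $c_t$ is a product of weights of edges outside $\calE'$. Moreover, any two distinct $t,u\in\Omega$ satisfy $t_S\ne u_S$ for some $S\in\calE'$.
\end{definition}

\begin{proposition}\label{prop:rich}
Fix $\varphi$, $k$, $\gamma,\eps>0$, and a subpolynomial $b$. Let $\D$ be a sufficiently large generic database and $\Omega$ a $|\D|^\gamma$-rich set. Every store with page size at most $b(|\D|)$ that has a $k$-schedule for $\Omega$ has size at least $|\Omega|/|\D|^\eps$.
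\end{proposition}

The proof differentiates with respect to the weights. If a value depends on few pages, its derivative is a linear combination of the derivatives of the numbers on these pages. The vectors of derivatives thus lie in a space of the following form, whose dimension is at most linear in the size of the store.

\begin{definition}[Layered Spaces]
A subspace $U\subseteq\R^\Omega$ is a {\em $b$-layer} over a partition $\calP$ of $\Omega$ if $U=\bigoplus_{B\in\calP}U_B$, where $U_B\subseteq\R^B$ has dimension at most $b$. A space is {\em $(k,b)$-layered} if it is a sum $U_1+\dots+U_k$ of $b$-layers over arbitrary partitions $\calP_1,\dots,\calP_k$.
\end{definition}

On the other hand, near a random choice of signs as weights, one can change any single sum of a rich set while barely changing the others. The next theorem shows that this forces a large dimension.

\begin{theorem}\label{thm:layered}
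Fix $k$, $\gamma,\eps>0$, and a subpolynomial $b$. Let $m$ be sufficiently large, $|\Omega|\le m$, and let $V\subseteq\R^\Omega$ be $(k,b(m))$-layered. Suppose that for each $t\in\Omega$ there is $f_t\in V$ with $f_t(t)=1$ and $|f_t(s)|\le m^{-\gamma}$ for all $s\ne t$. Then $\dim V\ge|\Omega|\,m^{-\eps}$.
\end{theorem}

\begin{example}
Let $\Omega$ be the edge set of a bipartite graph. The vectors $(u,v)\mapsto x_u+y_v$ form a $(2,1)$-layered space. Their alternating sum along any cycle is zero, so the vectors $f_t$ can exist only if there are no short cycles. In this case the theorem follows from the sparsity of graphs of large girth. With three layers, short linear dependencies need not exist even if $|\Omega|$ is polynomially larger than the dimension, so a global argument is needed.
\end{example}

\section{Projections onto Layered Spaces}\label{sec:layered}

This section proves Theorem~\ref{thm:layered}. If each row of the orthogonal projection $\Pi$ onto $V$ has subpolynomial $\ell_1$-norm, then $\Pi f_t=f_t$ forces $\Pi(t,t)\ge1/2$, and so $\dim V=\tr\Pi$ is large. We establish such a bound after restricting to a well-mixing subset of $\Omega$ and rescaling its coordinates.

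Fix $k$, $b$, and $\eta\in(0,1)$. Let $m\ge4$ and $\lambda=2k+2\cdot4^k(1+\lceil\log m\rceil)$, with logarithms to base two. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|X\|_\infty$ for the largest $\ell_1$-norm of a row of $X$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. A {\em gauge} is a subpolynomial function of $m$.

\subsection{Mixing Subsets}

\begin{definition}[Frames]
A {\em frame} consists of $m$, a set $\Gamma$, and for each non-empty $J\subseteq[k]$ a partition $\calP_J$ of $\Gamma$ and an integer $1\le n_J\le m$, such that:
\begin{enumerate}
\item[(F1)] The blocks of $\calP_J$ have size at most $n_J$, and $\calP_J$ refines $\calP_{J'}$ if $J\subseteq J'$.
\item[(F2)] Each $\calP_{\{i\}}$ has at most $2\lambda^{1/\eta}|\Gamma|/n_{\{i\}}$ blocks.
\item[(F3)] Let $\mathcal X\subseteq\calP_J$ and $\mathcal Y\subseteq\calP_{J'}$ have {\em volume} $v=n_J|\mathcal X|+n_{J'}|\mathcal Y|$. Then at most $2\lambda v\,(v/n_{J\cup J'})^\eta$ elements lie both in a block of $\mathcal X$ and in a block of $\mathcal Y$.
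\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:frame}
Given partitions $\calP_1,\dots,\calP_k$ of a set $\Omega$ with $1\le|\Omega|\le m$, there is a frame with $\Gamma\subseteq\Omega$ and $|\Gamma|\ge\frac12|\Omega|m^{-2^k\eta}$ in which each $\calP_{\{i\}}$ is the restriction of $\calP_i$ to $\Gamma$.
\end{lemma}

Let $E_J$ be the $\Gamma\times\Gamma$ matrix with $E_J(s,t)=1/n_J$ if $s$ and $t$ lie in the same block of $\calP_J$, and $0$ otherwise.

\begin{lemma}\label{lem:mix}
In any frame, let $T=E_JE_{J'}$ and $1\le j\le\log m$. Each diagonal entry of $(T^\top T)^j$ is at most $9(32\lambda m^{2/j})^{1/\eta}/n_{J\cup J'}$.
\end{lemma}

\subsection{Thin Matrices}

A {\em configuration} is a frame together with a $b(m)$-layer $U_i\subseteq\R^\Gamma$ over each $\calP_{\{i\}}$. In this subsection we fix a class $\calC$ of configurations. A matrix stands for a choice of one $\Gamma\times\Gamma$ matrix for each configuration in $\calC$. All constants and gauges are uniform over $\calC$.

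\begin{definition}[Thin Matrices]\label{def:thin}
A matrix $X$ is {\em $J$-thin} if it is block diagonal over $\calP_J$, its norm $\|X\|$ is bounded by a constant, and the following holds. For every gauge $h$ there are a gauge $g$ and a positive semidefinite $Y$, block diagonal over $\calP_J$, with
\[
X^\top X+XX^\top\preceq h^{-2}\Id+Y\qquad\text{and}\qquad Y(t,t)\le g/n_J\ \text{ for all }t\in\Gamma.
\]
\end{definition}

Up to a small error, a thin matrix has low rank and small entries in each block. Mixing makes this property multiplicative.

\begin{lemma}\label{lem:thin}
Let $X$ be $J$-thin and $X'$ be $J'$-thin.
\begin{enumerate}
\item[(i)] If $J=J'$, linear combinations of $X$ and $X'$ with constant coefficients are $J$-thin.
\item[(ii)] For every gauge $h$ there are a gauge $g$ and a matrix $X_0$ of rank at most $g|\Gamma|/n_J$ with $\|X-X_0\|\le1/h$, $\|X_0\|\le\|X\|$, and $|X_0|\le gE_J$ entrywise.
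\item[(iii)] $XX'$ is $(J\cup J')$-thin.
\end{enumerate}
\end{lemma}

For $J\subseteq[k]$, let $\Pi_J$ be the orthogonal projection onto $V_J=\sum_{i\in J}U_i$, so $\Pi_\emptyset=0$. We define
\[
M_J=\sum_{K\subseteq J}(-1)^{|J\setminus K|}\Pi_K,\qquad\text{so that}\qquad\Pi_J=\sum_{\emptyset\ne K\subseteq J}M_K.
\]
For non-empty $J$, the matrix $M_J$ is symmetric, block diagonal over $\calP_J$, has range in $V_J$, and has norm at most $2^k$. We aim to show by induction that it is $J$-thin. The next three lemmas form the induction step. In each of them, $I\subseteq[k]$ is non-empty and we make the hypothesis
\begin{equation}\tag{H}
M_J\text{ is $J$-thin and }\|\Pi_J\|_\infty\text{ is bounded by a gauge, for all non-empty }J\subsetneq I.
\end{equation}

\begin{lemma}\label{lem:cancel}
Assume {\rm(H)}. Let $p$ be a fixed non-commutative polynomial without constant term in variables $x_J$, $J\subsetneq I$, and let $p_K$ be its value at $x_J=\Pi_{J\cap K}$. Then $\sum_{K\subseteq I}(-1)^{|I\setminus K|}p_K$ is $I$-thin. In particular, $M_I-M_I^2$ and all $M_I\Pi_J$ with $J\subsetneq I$ are $I$-thin.
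\end{lemma}

So most eigenvalues of $M_I$ are close to zero or one. The next lemma shows that few are close to one. This is where we deal with cancellation between the layers. Let $\chi:\R\to[0,1]$ be $0$ on $(-\infty,\frac14]$, $1$ on $[\frac12,\infty)$, and linear in between.

\begin{lemma}\label{lem:rank}
Assume {\rm(H)}. There is a gauge $g$ with $\tr\chi(M_I)\le g|\Gamma|/n_I$.
\end{lemma}

This bounds the average diagonal entry of $\chi(M_I)$. The induction continues if every diagonal entry obeys such a bound.

\begin{lemma}\label{lem:step}
Assume {\rm(H)}, and that $\chi(M_I)(t,t)\le g/n_I$ for a gauge $g$ and all $t$. Then $M_I$ is $I$-thin and $\|\Pi_I\|_\infty$ is bounded by a gauge.
\end{lemma}

\subsection{Rescaling the Coordinates}

To pass from the average to the maximum, we scale down the exceptional coordinates. For $w\in[0,1]^\Gamma$, multiplying each $U_i$ coordinatewise by $w$ gives another configuration over the same frame. We denote its matrices by $\Pi^w_J$ and $M^w_J$. Rescaling changes all projections at once, so we find $w$ by a fixed-point argument.

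\begin{lemma}\label{lem:scale}
There is a gauge $g$ such that every configuration has a $w\in[0,1]^\Gamma$ with $\|\Pi^w_{[k]}\|_\infty\le g$ and $w(t)=1$ for at least half of the elements $t\in\Gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:layered}]
Assume $\Omega\ne\emptyset$ and $\eps<1$, and let $\eta=\eps/2^{k+1}$. Take the frame of Lemma~\ref{lem:frame}, restrict the layers to $\Gamma$, and apply Lemma~\ref{lem:scale}. The matrix $\Pi=\Pi^w_{[k]}$ has trace at most $\dim V$ and fixes the vector $w\cdot f_t|_\Gamma$. If $w(t)=1$, then
\[
1=\sum_{s\in\Gamma}\Pi(t,s)\,w(s)f_t(s)\le\Pi(t,t)+g(m)\,m^{-\gamma}.
\]
For large $m$ this gives $\Pi(t,t)\ge\frac12$. Hence $\dim V\ge|\Gamma|/4\ge|\Omega|m^{-\eps/2}/8\ge|\Omega|m^{-\eps}$.
\end{proof}

\section{Conclusion}

On the real RAM, constant-time access to the exact values of a sum-product query needs, in the worst case, almost as much space as materializing the partial aggregates on the frontiers. For acyclic queries, covers thus have the optimal size exponent among all representations with constant delay and constant extra space.

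Three questions remain open. First, we do not obtain a tradeoff for growing time or extra space. Some restriction is necessary: with polynomial extra space, fast rectangular matrix multiplication~\cite{Copp} computes our hard results of $\varphi_2$ from the input alone with polylogarithmically many operations per value. Second, for cyclic queries our bound accounts for the values but not for the cost of finding the result tuples, so it need not be tight for enumeration. Third, the proof uses orthogonality and derivations in characteristic zero, and it does not address finite fields or the Boolean set disjointness conjecture.

\appendix

\section{Missing Proofs of Section~\ref{sec:bounds}}

For a component $C$, let $\calE_C$ be the set of edges that meet $C$. These edges are contained in $C\cup W_C$, and the sets $\calE_C$ are pairwise disjoint.

\subsection{Proof of Proposition~\ref{prop:upper}}

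Let $\varphi_C(a_{W_C})=\sum_{a_C}\prod_{S\in\calE_C}\psi_S(a_S)$. By distributivity,
\begin{equation}\label{eq:factor}
\varphi(t)=\prod_{S\subseteq F}\psi_S(t_S)\cdot\prod_C\varphi_C(t_{W_C}).
\end{equation}

\step{Proof of statement (i).} The projection onto $W_C$ of the join of all supports has at most $|\D|^{\rho^*(W_C)}$ tuples~\cite{AGM}. Store $\varphi_C$ on these tuples, and each $\psi_S$ with $S\subseteq F$ on its support, in dictionaries of linear size and constant access time~\cite{FKS}. If a factor of~\eqref{eq:factor} is absent, then $t$ does not extend to a tuple of the join and $\varphi(t)=0$. Otherwise return the product.

\step{Proof of statement (ii).} In a join tree, each $\calE_C$ forms a subtree $T_C$. Contracting these subtrees and dropping the bound attributes gives a join tree for the factors of~\eqref{eq:factor}.

Root $T_C$, and let the top of an attribute be the highest node of $T_C$ that contains it. Repeatedly pick an uncovered attribute $A\in W_C$ whose top is deepest, and select this top. An uncovered attribute that shares an edge of $\calE_C$ with $A$ occurs in the top of $A$, so it becomes covered. Hence no two picked attributes share an edge of $\calE_C$. They share no other edge $S$ either, since $S\cap W_C$ is contained in the node of $T_C$ closest to $S$. The selected edges $S_1,\dots,S_q$ therefore cover $W_C$, and $q\le\rho^*(W_C)$.

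If $q=0$, one bottom-up pass over $T_C$ computes the scalar $\varphi_C$. Otherwise there are at most $|\D|^{q-1}$ relevant assignments to $W_C\cap(S_1\cup\dots\cup S_{q-1})$. For each of them, restrict the supports accordingly, sum bottom-up towards $S_q$, and group by $W_C\cap S_q$, in time $\softO(|\D|)$. This lists the at most $|\D|^q$ non-zero entries of $\varphi_C$ in time $\softO(|\D|^q)$.

List the non-zero entries of each factor of~\eqref{eq:factor}, with a separate value column, and remove dangling tuples. For an acyclic join of globally consistent relations of total size $L$, Kara and Olteanu~\cite{KO} compute a cover of size at most $L$, and from it a structure of size $\calO(L)$ with constant delay and constant extra space, in time $\softO(L)$. Multiplying the value columns of each enumerated tuple gives its value.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Assume $\eps\le1$.

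\step{All frontiers are empty.} Then $\fw(\varphi)=1$. Give one free attribute $n$ values and all other attributes one value, and take full supports. Each of the $n$ result values is a monomial with a weight that occurs in no other. These values are thus algebraically independent. They are all algebraic over the stored numbers, so the store has size at least $n\ge|\D|/|\calE|$.

\step{Construction.} Otherwise choose a component $C$ such that $W=W_C$ satisfies $\rho^*(W)=\fw(\varphi)=:w$. By linear programming duality there are $v_A\ge0$, $A\in W$, with $\sum_Av_A=w$ and $\sum_{A\in S\cap W}v_A\le1$ for all $S\in\calE$. Let $\beta=\eps/(4w)$ and $r=\lceil n^\beta\rceil$. Give each $A\in W$ a domain of size $\lfloor n^{v_A}\rfloor$, each attribute of $C$ the domain $[r]$, and every other attribute one value. The support of $\psi_S$ consists of all tuples in which the attributes of $S\cap C$ have a common value. Then $r\le|\D|\le|\calE|nr\le n^{1+2\beta}\le n^2$ for large $n$.

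\step{Size bound.} Let $\Omega$ be the set of all result tuples. It is the product of the domains of the free attributes, so $|\Omega|\ge2^{-|W|}n^w\ge2^{-|W|}|\D|^{w-\eps/2}$. Since $C$ is connected, its attributes have one common value $y$ in each tuple of the join. Distinct result tuples differ on $W$, and hence on an edge of $\calE_C$. So $\Omega$ is $r$-rich with $\calE'=\calE_C$ and $Y_t=[r]$, where $r\ge|\D|^{\beta/2}$. Proposition~\ref{prop:rich}, applied with $\eps/3$, gives the claim.\qed

\subsection{Proof of Corollary~\ref{cor:integer}}

Fix sufficiently large supports from Theorem~\ref{thm:main}, of size $N$, and consider memories with fewer than $N^{\fw(\varphi)-\eps}$ cells. Run the enumeration, or the lookups of all result tuples, and record the executed arithmetic and copy instructions with their addresses. This gives a straight-line program with rational constants and bounded length, so only finitely many programs arise.

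For each program, consider the set of weight vectors in $\R^N$ for which some memory content makes the program output the correct values. This set is semi-algebraic by the Tarski--Seidenberg theorem. It contains no generic vector, since the program would give a schedule that contradicts Theorem~\ref{thm:main}. Generic vectors are dense, so the set has empty interior and lies in the zero set of a non-zero polynomial. The product of these finitely many polynomials is non-zero at some vector of positive integers. For these weights no memory of the assumed size is correct.\qed

\subsection{Proof of Theorem~\ref{thm:instance}}

For each of the $h(\D)$ projections, choose one result tuple with this projection and at least $|\D|^\gamma$ witnesses. These tuples form a $|\D|^\gamma$-rich set, where $\calE'$ consists of the edges containing the bound attribute and $Y_t$ is the set of witnesses of $t$. Apply Observation~\ref{obs:model} and Proposition~\ref{prop:rich}.\qed

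\section{Missing Proofs of Section~\ref{sec:linear}}

\subsection{Proof of Proposition~\ref{prop:rich}}

Result values are transcendental, so the store is non-empty if $\Omega$ is. We may thus assume $|\Omega|>|\D|^\eps\ge k+1$. Let $r=|\D|^\gamma$ and $m=|\D|^{|\calE|}\ge|\Omega|$.

\step{Choice of directions.} View $p_t=\sum_{y\in Y_t}\prod_{S\in\calE'}\psi_S(t_S,y)$ as a polynomial in the weights. Fix $S_0\in\calE'$, and let $\sigma$ assign independent uniform signs to the weights. For $t\in\Omega$, let the vector $\xi_t$ have the entry $|Y_t|^{-1}\prod_{S\in\calE'\setminus\{S_0\}}\sigma_S(t_S,y)$ at the weight $\psi_{S_0}(t_{S_0},y)$ for each $y\in Y_t$, and zero elsewhere. For $u\in\Omega$, the derivative $\langle\nabla p_u(\sigma),\xi_t\rangle$ is zero if $u_{S_0}\ne t_{S_0}$. Otherwise it equals
\[
\frac1{|Y_t|}\sum_{y\in Y_t\cap Y_u}\ \prod_{S\in\calE'\setminus\{S_0\}}\sigma_S(t_S,y)\,\sigma_S(u_S,y).
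\]
This is $1$ for $u=t$. For $u\ne t$ we have $u_S\ne t_S$ for some $S\in\calE'\setminus\{S_0\}$, so the terms are independent uniform signs. By Hoeffding's inequality, the absolute value exceeds $r^{-1/3}$ with probability at most $2\exp(-r^{1/3}/2)$. There are at most $m^2$ pairs, so for large $\D$ we can fix $\sigma$ such that this happens for none of them. By continuity there is a real vector $x$ with algebraically independent entries such that $a(u,t)=\langle\nabla p_u(x),\xi_t\rangle$ satisfies
\begin{equation}\label{eq:near}
a(t,t)\ge\tfrac12,\qquad|a(u,t)|\le\delta:=2r^{-1/3}\quad\text{for }u\ne t.
\end{equation}

\step{Derivations.} Let $\mathbb F$ be the field generated by the weights, the stored numbers, and the register contents. Since $\D$ is generic and $\mathbb F$ is finitely generated, the map that sends the weights to $x$ extends to an embedding of $\mathbb F$ into $\mathbb C$. We identify $\mathbb F$ with its image, which preserves all algebraic dependencies. We use two standard facts on derivations $\partial:\mathbb F\to\mathbb C$ in characteristic zero~\cite[Ch.~VIII, \S5]{Lang}:
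\begin{itemize}
\item Any assignment of values to algebraically independent elements extends to a derivation.
\item If $v\in\mathbb F$ is algebraic over $\mathbb Q(Z)$ for a finite $Z\subseteq\mathbb F$, then the functional $dv:\partial\mapsto\partial v$ is a complex linear combination of the functionals $dz$, $z\in Z$.
\end{itemize}
Let $\partial_t$ be a derivation with the values $\xi_t$ on the weights. Since $c_u\ne0$ and $\partial_tc_u=0$, we get $\partial_t\varphi(u)/c_u=a(u,t)$.

\step{Eliminating the registers.} Cut the schedule into disjoint windows of $k+1$ consecutive tuples. There are at least $|\Omega|/(2k+2)$ of them, and at most $|\Omega|/(4k+4)$ read more than $k'=4k(k+1)$ pages. The set $\Omega'$ of the remaining windows has size at least $|\Omega|/(4k+4)$.

Let $\omega\in\Omega'$ read the pages $P_1(\omega),\dots,P_{k'}(\omega)$, padded with an empty page if necessary. Its $k+1$ values are algebraic over the numbers on these pages and the $k$ register contents at its start. So their functionals are linearly dependent modulo the functionals of the pages:
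\begin{equation}\label{eq:window}
\sum_{u\in\omega}\mu_u\,\frac{d\varphi(u)}{c_u}=\sum_{i=1}^{k'}\ \sum_{z\in P_i(\omega)}\alpha_{i,z}(\omega)\,dz
\end{equation}
with complex coefficients and not all $\mu_u$ zero. We scale them such that all $|\mu_u|\le1$ and $\mu_{t(\omega)}=1$ for some $t(\omega)\in\omega$.

\step{The layered space.} Let $\calP_i$ group the windows by the page $P_i(\omega)$. On the block of a page $P$, take the span of the real and imaginary parts of the vectors $\alpha_{i,z}$, $z\in P$. The sum $V\subseteq\R^{\Omega'}$ of these layers is $(k',2b(|\D|))$-layered. If the store has size $s$, then $\dim V\le2k's$.

For $\omega_0\in\Omega'$, evaluate~\eqref{eq:window} at $\partial_{t(\omega_0)}$ and take real parts. By the right-hand side, this gives a vector $f\in V$. By the left-hand side and~\eqref{eq:near}, we have $f(\omega_0)\ge\frac12-k\delta\ge\frac14$ and $|f(\omega)|\le(k+1)\delta$ for $\omega\ne\omega_0$. After division by $f(\omega_0)$, the other entries are at most $m^{-\gamma/(4|\calE|)}$ in absolute value for large $\D$. Moreover, $2b(|\D|)$ is bounded by a subpolynomial function of $m$. Theorem~\ref{thm:layered}, applied with $\eps/(2|\calE|)$, gives $2k's\ge|\Omega'|\,|\D|^{-\eps/2}$. Hence $s\ge|\Omega|/|\D|^\eps$ for large $\D$.\qed

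\section{Missing Proofs of Section~\ref{sec:layered}}

For a gauge $g$, let $j_g=\lceil\sqrt{\log m/\log(2g)}\,\rceil$. Then $1\le j_g\le\log m$, and both $(2g)^{j_g}$ and $m^{1/j_g}$ are gauges.

\subsection{Proof of Lemma~\ref{lem:frame}}

\step{An extremal subset.} For $\Omega'\subseteq\Omega$ and non-empty $J$, join two elements of $\Omega'$ if they lie in a common block of some $\calP_i$ with $i\in J$. Call the connected components the $J$-classes of $\Omega'$, and let $n_J(\Omega')$ be the size of the largest one. Choose a non-empty $\Omega_0\subseteq\Omega$ that maximizes $|\Omega_0|/\prod_Jn_J(\Omega_0)^\eta$, and put $n_J=n_J(\Omega_0)$. Comparison with $\Omega$ gives $|\Omega_0|\ge|\Omega|m^{-2^k\eta}$. Since each $n_J(\cdot)$ is monotone, every non-empty $\Omega'\subseteq\Omega_0$ satisfies
\begin{equation}\label{eq:extremal}
|\Omega'|\le|\Omega_0|\,\big(n_I(\Omega')/n_I\big)^\eta\qquad\text{for all non-empty }I\subseteq[k].
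\end{equation}
We delete elements of $\Omega_0$ in at most $\lambda/2$ passes, each of which deletes at most $|\Omega_0|/\lambda$ elements. The set $\Gamma$ of survivors thus has size at least $|\Omega_0|/2$. We let $\calP_J$ be the restriction to $\Gamma$ of the $J$-classes of $\Omega_0$. Then (F1) holds.

\step{Property (F2).} For each $i$, one pass deletes the $\{i\}$-classes of $\Omega_0$ of size at most $n_{\{i\}}\lambda^{-1/\eta}$. By~\eqref{eq:extremal}, they have at most $|\Omega_0|/\lambda$ elements in total. There are at most $\lambda^{1/\eta}|\Omega_0|/n_{\{i\}}$ other $\{i\}$-classes.

\step{Property (F3).} There is one pass for each pair $J,J'$ and each $R\in\{1,2,4,\dots,2^{\lceil\log m\rceil}\}$. Let $I=J\cup J'$ and $\theta=\lambda(R/n_I)^\eta$. Suppose that a set $\mathcal X$ of $J$-classes and a set $\mathcal Y$ of $J'$-classes of $\Omega_0$ have volume $v\le R$, and that the set $Z$ of survivors lying in both satisfies $|Z|>\theta v$. Then we record $Z$ and delete all elements of the classes in $\mathcal X\cup\mathcal Y$. These are at most $v<|Z|/\theta$ elements. We repeat this as long as possible.

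Each recorded set has size at most $R$. Two elements of different recorded sets never share a block of $\calP_i$ with $i\in I$, since the later one would have been deleted with the earlier one. By~\eqref{eq:extremal}, the union of the recorded sets has size at most $|\Omega_0|(R/n_I)^\eta$. So the pass deletes at most $|\Omega_0|/\lambda$ elements. Later deletions only shrink the sets $Z$.

Property (F3) is trivial if $v=0$ or $v\ge n_I$. Otherwise it follows from the pass with $v\le R<2v$.\qed

\subsection{Proof of Lemma~\ref{lem:mix}}

Let $I=J\cup J'$, $\delta=\frac12m^{-1/j}\le\frac14$, and $G=(8\lambda/\delta^2)^{1/\eta}=(32\lambda m^{2/j})^{1/\eta}$. For volumes $v\le n_I/G$, the bound in (F3) is at most $\delta^2v/4$.

\step{A bilinear estimate.} Let $f,f'\ge0$ have $\ell_1$-norm at most one. We claim
\begin{equation}\label{eq:nash}
\langle E_Jf,E_{J'}f'\rangle\le\delta(\|f\|^2+\|f'\|^2)+4G/n_I.
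\end{equation}
The vector $x=E_Jf$ has a constant value $x_B$ on each block $B\in\calP_J$. These values satisfy $\sum_Bn_Jx_B\le1$ and, by Cauchy--Schwarz, $\sum_Bn_Jx_B^2\le\|f\|^2$. The same holds for $y=E_{J'}f'$. Let $\theta=2G/n_I$, $\bar x=\max\{x-\theta,0\}$, and $\bar y=\max\{y-\theta,0\}$. The blocks on which $\bar x$ or $\bar y$ is positive have volume at most $2/\theta=n_I/G$. Apply (F3) to the blocks with $\bar x^2>a$ and those with $\bar y^2>a$, and integrate over $a>0$:
\[
\sum_t\min\{\bar x(t),\bar y(t)\}^2\le\tfrac{\delta^2}4(\|f\|^2+\|f'\|^2).
\]
Pointwise we have $xy\le\bar x\bar y+\theta(x+y)$ and $\bar x\bar y\le\frac2\delta\min\{\bar x,\bar y\}^2+\frac\delta2(\bar x^2+\bar y^2)$. Summing over $t$ gives~\eqref{eq:nash}.

\step{Iteration.} Let $f_0$ be the unit vector $e_t$, and obtain $f_1,f_2,\dots$ by applying $T$ and $T^\top$ alternately. These vectors are non-negative, and neither their $\ell_1$-norms nor their Euclidean norms increase. The number $\|f_{l+1}\|^2$ equals $\langle E_Jf_{l+1},E_{J'}f_l\rangle$ or $\langle E_Jf_l,E_{J'}f_{l+1}\rangle$. By~\eqref{eq:nash}, it is at most $2\delta\|f_l\|^2+4G/n_I$. Therefore
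\[
(T^\top T)^j(t,t)=\|f_j\|^2\le1/m+8G/n_I\le9G/n_I.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:thin}}

Statement (i) follows from $(A+B)^\top(A+B)\preceq2A^\top A+2B^\top B$.

\step{Proof of statement (ii).} Take $Y$ and $g'$ from Definition~\ref{def:thin} for the gauge $3h$. Let $Q$ project onto the eigenvectors of $Y$ with eigenvalue above $(3h)^{-2}$. Then $Q$ is block diagonal and $Q\preceq9h^2Y$, so $Q(t,t)\le9h^2g'/n_J$. Both $X(\Id-Q)$ and $(\Id-Q)X$ have norm at most $\sqrt2/(3h)$. Hence $X_0=QXQ$ is within $1/h$ of $X$. Its rank is at most $\tr Q$. It is block diagonal, and $|X_0(s,t)|\le\|X\|\sqrt{Q(s,s)Q(t,t)}$.

\step{Proof of statement (iii).} Let the constant $c\ge1$ bound $\|X\|$ and $\|X'\|$. Given a gauge $h$, apply (ii) to both matrices with $h_1=5ch$, and let $A=X_0X_0'$. Then $\|XX'-A\|\le2c/h_1$, and $|A|\le g_1E_JE_{J'}$ entrywise for a gauge $g_1$. Let $j=j_{g_1h_1}$. Since $x\le h_1^{-2}+h_1^{2j}x^j$ for all $x\ge0$, we get
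\[
(XX')^\top XX'+XX'(XX')^\top\preceq20c^2h_1^{-2}\,\Id+Y,\qquad Y=2h_1^{2j}\big((A^\top A)^j+(AA^\top)^j\big).
\]
Here $20c^2h_1^{-2}\le h^{-2}$. Both $XX'$ and $Y$ are block diagonal over $\calP_{J\cup J'}$. Lemma~\ref{lem:mix}, applied to $(J,J')$ and $(J',J)$, gives
\[
n_{J\cup J'}\,Y(t,t)\le36\,(g_1h_1)^{2j}\,(32\lambda m^{2/j})^{1/\eta},
\]
which is a gauge by the choice of $j$.\qed

\subsection{Proof of Lemma~\ref{lem:cancel}}

By linearity, let $p=x_{J_1}\cdots x_{J_r}$. Expanding each $\Pi_{J_i\cap K}$ shows that $p_K$ is the sum of the products $M_{A_1}\cdots M_{A_r}$ over all non-empty $A_i\subseteq J_i$ with $\bigcup_iA_i\subseteq K$. The alternating sum over $K$ keeps exactly the products with $\bigcup_iA_i=I$. They are $I$-thin by (H) and Lemma~\ref{lem:thin}, and so is their sum.

For the second claim, let $z=-\sum_{J\subsetneq I}(-1)^{|I\setminus J|}x_J$. Then $z_I=\Pi_I-M_I$. For $K\subsetneq I$ we have $\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Pi_{J\cap K}=0$, as one sees by pairing the sets $J$ that differ in a fixed element of $I\setminus K$. So $z_K=\Pi_K$. The polynomials $z-z^2$ and $x_J-zx_J$ therefore vanish at every $K\subsetneq I$. At $K=I$, their values are $M_I-M_I^2$ and $M_I\Pi_J$.\qed

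\subsection{Proof of Lemma~\ref{lem:rank}}

If $I=\{i\}$, then $\tr\chi(M_I)=\dim U_i$ and the claim follows from (F2). Let $|I|\ge2$. Call a rank or codimension {\em small} if it is at most $g|\Gamma|/n_I$ for a gauge $g$. We show that, on a subspace of small codimension, the vectors of $V_I$ are sums of vectors of the spaces $V_{I\setminus\{i\}}$ without much cancellation.

\step{A quadratic form.} For $K\subseteq I$, let $D_K$ be the operator on tuples $f=(f_i)_{i\in I}$ of vectors in $\R^\Gamma$ that applies $\Pi_{K\setminus\{i\}}$ to $f_i$. Let $\Lambda_K$ be the symmetric operator with
\[
\langle f,\Lambda_Kf\rangle=\Big\|\sum_{i\in I}\Pi_{K\setminus\{i\}}f_i\Big\|^2+\sum_{i<l}\big\|\Pi_{K\setminus\{i,l\}}(f_i-f_l)\big\|^2,
\]
where $i,l$ range over $I$. Then $\Lambda_K=D_K\Lambda_KD_K$ and $0\preceq\Lambda_K\preceq3kD_K$.

\step{The form is definite for proper subsets.} Let $K\subsetneq I$ and $l\in I\setminus K$. Let $f$ lie in the range of $D_K$, and put $s^2=\langle f,\Lambda_Kf\rangle$ with $s\ge0$. For $i\ne l$, the vector $d_i=f_i-\Pi_{K\setminus\{i\}}f_l$ equals $\Pi_{K\setminus\{i,l\}}(f_i-f_l)$, so $\|d_i\|\le s$. Moreover,
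\[
\Big(\Id+\sum_{i\ne l}\Pi_{K\setminus\{i\}}\Big)f_l=\sum_if_i-\sum_{i\ne l}d_i.
\]
The operator on the left is at least $\Id$. Hence $\|f_l\|\le ks$, and so $\|f_i\|\le2ks$ for all $i$. This shows $\Lambda_K\succeq D_K/(4k^3)$.

\step{The form is almost definite for $I$.} Choose a constant $r$ with $(1-1/(12k^4))^r\le2^{-k-2}$, and let $Z_K=(D_K-\Lambda_K/(3k))^r$. Then $\|Z_K\|\le2^{-k-2}$ for $K\subsetneq I$. Each of the $|I|^2$ blocks of $Z_K$ has the form $p_K$ for a polynomial $p$ as in Lemma~\ref{lem:cancel} that does not depend on $K$. So $Z_I$ is within $\frac14$ of an operator whose blocks are $I$-thin. By Lemma~\ref{lem:thin}(ii) with $h=4k$, it is within $\frac12$ of an operator of small rank. Hence the number of its eigenvalues above $\frac12$ is small. With the constant $c=3k(1-2^{-1/r})>0$, we obtain
\begin{equation}\label{eq:gap}
\langle f,\Lambda_If\rangle\ge c\|f\|^2
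\end{equation}
on a subspace of small codimension in the range $\bigoplus_iV_{I\setminus\{i\}}$ of $D_I$.

\step{Conclusion.} The map $\Sigma:f\mapsto\sum_if_i$ sends $\bigoplus_iV_{I\setminus\{i\}}$ onto $V_I$. Let $L$ be the orthogonal complement of its kernel, so $\Sigma$ maps $L$ bijectively to $V_I$. For each $v\in V_{I\setminus\{i,l\}}$, the kernel contains the tuple with $v$ at position $i$, with $-v$ at position $l$, and with zeros elsewhere. Hence each $f\in L$ satisfies $\Pi_{I\setminus\{i,l\}}(f_i-f_l)=0$, and so $\langle f,\Lambda_If\rangle=\|\Sigma f\|^2$.

By Lemmas~\ref{lem:cancel} and~\ref{lem:thin}(ii), each $M_I\Pi_{I\setminus\{i\}}$ is within $\sqrt c/(4k)$ of a matrix $A_i$ of small rank. The tuples $f\in L$ that lie in the subspace of~\eqref{eq:gap} and satisfy $A_if_i=0$ for all $i$ form a subspace of small codimension in $L$. They satisfy
\[
\|M_I\Sigma f\|\le\frac{\sqrt c}{4k}\sum_i\|f_i\|\le\frac{\sqrt c}4\|f\|\le\frac14\|\Sigma f\|.
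\]
The span of the eigenvectors of $M_I$ with eigenvalue above $\frac14$ lies in $V_I$ and meets the image of this subspace only in zero. Its dimension is thus small, and it bounds $\tr\chi(M_I)$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}

Write $M=M_I$, $X=\Pi_I-M$, and $\Delta=M-M^2=X-X^2$. The matrix $\Delta$ is $I$-thin by Lemma~\ref{lem:cancel}.

\step{$M$ is thin.} For $|x|\le2^k$ we have $x^2\le4(x-x^2)^2+4^k\chi(x)$. The first term suffices for $x\le\frac12$ and the second for $x\ge\frac12$. Hence $M^2\preceq4\Delta^2+4^k\chi(M)$. The claim follows from the thinness of $\Delta$ and the assumption on $\chi(M)$.

\step{Powers of $\Delta$.} The matrix $X$ is a signed sum of projections $\Pi_J$ with $J\subsetneq I$. By (H), some gauge $g_1$ bounds $\|X\|_\infty$, $\|\Id-X\|_\infty$, and $\|\Delta\|_\infty$. Let $j=j_{g_1}$, and apply Definition~\ref{def:thin} to $\Delta$ with the gauge $h=m^{1/(2j)}$. The entries of a positive semidefinite matrix are bounded in absolute value by its largest diagonal entry. So there is a gauge $g_2$ with
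\[
\|\Delta f\|^2\le m^{-1/j}\|f\|^2+g_2\|f\|_1^2/n_I\qquad\text{for all }f.
\]
Since $\Delta$ is symmetric, $\|\Delta^le_t\|_1\le g_1^l$. Iterating $j$ times gives
\begin{equation}\label{eq:power}
\|\Delta^je_t\|^2\le1/m+jg_2g_1^{2j}/n_I.
\end{equation}

\step{A polynomial approximation of $\Pi_I$.} Let
\[
H(x)=\sum_{l=j}^{2j-1}\binom{2j-1}lx^l(1-x)^{2j-1-l}.
\]
Then $H(0)=0$ and $H(x)+H(1-x)=1$. For $x\le\frac12$ we have $|x|\le1-x$, and therefore $|H(x)|\le4^{j-1}|x|^j(1-x)^{j-1}\le|4x(1-x)|^j$. Also, $\|H(X)\|_\infty\le4^jg_1^{2j}$, which is a gauge.

The matrix $Z=\Pi_I-H(X)$ vanishes on $V_I^\perp$. An eigenvector of $X$ in $V_I$ with eigenvalue $x$ is an eigenvector of $M$ with eigenvalue $1-x$, and of $Z$ with eigenvalue $1-H(x)$. Considering $x\ge\frac12$ and $x<\frac12$ separately gives $|1-H(x)|\le\chi(1-x)+|4x(1-x)|^j$. Hence
\[
Z^2\preceq2\chi(M)+2\cdot16^j\Delta^{2j}.
\]
By~\eqref{eq:power} and the assumption on $\chi(M)$, there is a gauge $g_3$ with $\|Ze_t\|^2\le g_3/n_I$ for all $t$. The matrix $Z$ is symmetric and has at most $n_I$ non-zero entries per row, so $\|Z\|_\infty\le\sqrt{g_3}$. Thus $\|\Pi_I\|_\infty\le4^jg_1^{2j}+\sqrt{g_3}$.\qed

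\subsection{Proof of Lemma~\ref{lem:scale}}

\step{Thresholds.} We define gauges $g_1,\dots,g_k$ in turn. Given $g_1,\dots,g_{l-1}$, let $\calC_l$ be the class of all configurations with $\chi(M_J)(t,t)\le g_{|J|}/n_J$ for all $t$ and all non-empty $J$ with $|J|<l$. By induction with Lemma~\ref{lem:step}, hypothesis (H) holds on $\calC_l$ for all $I$ of size $l$. Let $g$ be a gauge for which Lemma~\ref{lem:rank} holds for all these $I$, and put $g_l=2k\cdot2^kg$. By Lemma~\ref{lem:step}, the norm $\|\Pi_{[k]}\|_\infty$ is bounded by a gauge on the final class $\calC_{k+1}$.

Now fix a configuration and define
\[
B_l(w,t)=\max_{|J|=l}\ n_J\,\chi(M^w_J)(t,t)/g_l.
\]
It suffices to find $w$ such that $B_l(w,t)\le1$ for all $l$ and $t$, and $w(t)=1$ on at least half of $\Gamma$. We use two properties.
\begin{enumerate}
\item[(a)] If $B_i(w,t)\le1$ for all $i<l$ and all $t$, then at most $|\Gamma|/(2k)$ elements $t$ have $B_l(w,t)\ge1$.
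\item[(b)] If $w(t)=0$, then $B_l(w,t)=0$. If $w(t)>0$, then $B_l(\cdot,t)$ is continuous at $w$.
\end{enumerate}
Property (a) follows from Markov's inequality, since the rescaled configuration lies in $\calC_l$.

\step{Proof of (b).} If $w(t)=0$, then $M^w_Je_t=0$, and $\chi(0)=0$. For continuity, let $w_n\to w$, and let $\Gamma_+$ be the support of $w$. By compactness, it suffices to consider subsequences along which each $\Pi^{w_n}_J$ converges. Its limit is the projection onto a space $L_J\supseteq wV_J$. Each $v\in L_J$ is a limit of vectors $w_nf_n$ with $f_n\in V_J$. On $\Gamma_+$, the vectors $f_n$ converge to $v/w$, and the restriction of $V_J$ to $\Gamma_+$ is closed. So setting the entries of $v$ outside $\Gamma_+$ to zero gives a vector of $wV_J$. The limit projection is therefore block diagonal over $\{\Gamma_+,\Gamma\setminus\Gamma_+\}$ and agrees with $\Pi^w_J$ on $\Gamma_+$. By continuity of $\chi$, the limit of $\chi(M^{w_n}_J)$ agrees with $\chi(M^w_J)$ on $\Gamma_+$.

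\step{A fixed point.} We seek $w$ as a coordinatewise product $u_1\cdots u_k$. For $\tau\in[0,1)^k$, call $u=(u_1,\dots,u_k)$ with $u_l\in[\tau_l,1]^\Gamma$ a {\em $\tau$-equilibrium} if, for all $l$ and all $t$ with $w(t)>0$,
\[
u_l(t)<1\ \Rightarrow\ B_l(w,t)\ge1,\qquad\qquad u_l(t)>\tau_l\ \Rightarrow\ B_l(w,t)\le1.
\]
Suppose that all $\tau_l$ are positive. The map that replaces each $u_l(t)$ by the point of $[\tau_l,1]$ closest to $u_l(t)+1-B_l(w,t)$ is continuous by (b). By Brouwer's theorem it has a fixed point, which is a $\tau$-equilibrium.

\step{Removing the lower bounds.} We prove the following by induction on $a=0,\dots,k$. If $\tau_1=\dots=\tau_a=0$ and the other $\tau_l$ are positive, there is a $\tau$-equilibrium in which $u_1(t)\cdots u_a(t)<1$ for at most $a|\Gamma|/(2k)$ elements $t$. We have just shown the case $a=0$.

For $a\ge1$, take the equilibrium that the case $a-1$ provides for a positive $\tau_a$. For $i<a$ we have $B_i(w,t)\le1$ for all $t$. This holds by (b) if $w(t)=0$, and because $u_i(t)>0=\tau_i$ otherwise. An element with $u_1(t)\cdots u_{a-1}(t)=1$ and $u_a(t)<1$ has $w(t)>0$, and so $B_a(w,t)\ge1$. By (a), there are at most $|\Gamma|/(2k)$ such elements. Thus $u_1(t)\cdots u_a(t)<1$ for at most $a|\Gamma|/(2k)$ elements.

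Let $\tau_a\to0$, with the other $\tau_l$ fixed, along a sequence for which these equilibria converge. Any of the strict inequalities $w(t)>0$, $u_l(t)<1$, $u_l(t)>\tau_l$, and $u_1(t)\cdots u_a(t)<1$ that holds in the limit also holds eventually along the sequence. By (b), the limit is therefore an equilibrium for $\tau_a=0$, and it satisfies the same count.

For $a=k$, all $\tau_l$ are zero. Hence $B_l(w,t)\le1$ for all $l$ and $t$, and $w(t)<1$ for at most half of the elements of $\Gamma$.\qed

\end{document}
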